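# From Tuned Dummies to Self-Tuned Clipping: Optimal Subset Counting with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CRIAD protocol of Ye et al. answers a subset counting query under local differential privacy (LDP) by trading variance against clipping bias. Its variance bound grows at least linearly with the category size $d$, and its best parameters depend on the private data. We determine the best trade-off that a protocol can guarantee at all clipping levels at once, knowing nothing about the data.

For fixed $\epsilon$, the optimal variance term at level $\tau$ is $(4+o(1))\,n\tau^2e^\epsilon\ln d/(e^\epsilon-1)^2$. One round attains it, and no amount of interaction improves the constant 4. We also find the optimal order for every $\epsilon$ and $d$, given enough users $n$. A second round helps once $e^\epsilon\gg\ln d$, and further rounds never improve the order.

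## 1. Introduction

Suppose a category has $d$ items and user $i$ holds $t_i$ of them. A subset counting query asks for $Q=\sum_{i=1}^n t_i$. Ye et al. [1] study this query under $\epsilon$-LDP and propose CRIAD. Their main theorem bounds the mean squared error by a variance term plus a squared clipping bias, and chooses parameters to minimize the sum. Two difficulties remain. The variance term is at least $nd/4$, however few items the users hold. Moreover, the minimization needs the distribution of the $t_i$.

**Example.** *A shop lists $10^6$ novels, and no customer has bought more than eight. The collector does not know this. At $\epsilon=1$, CRIAD's bound on the root mean squared error is at least $500\sqrt n$ for all parameters. The one-bit protocol of Section 3 has error below $130\sqrt n$, whatever the size of the catalogue.*

In this work, we ask for the least $V$ such that a single protocol satisfies, on every dataset,
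$$
\sqrt{\mathbb E(\hat Q-Q)^2}\le(1+\eta)\min_{\tau\ge1}\Big\{\tau\sqrt{nV}+\sum_i(t_i-\tau)_+\Big\}. \tag{1}
$$
Here $\eta>0$ is an arbitrarily small constant. Write $\sigma^2=e^\epsilon/(e^\epsilon-1)^2$. For large $d$ and enough users, our main result (Theorem 11) gives the following values. Entries without $\Theta$ are exact up to a factor $1-3\eta$.

| Privacy budget | One round | Two or more rounds |
|---|---|---|
| $e^\epsilon\ll\ln d$ | $4\sigma^2\ln d$ | $4\sigma^2\ln d$ |
| $\ln d\lesssim e^\epsilon\ll\ln^3d$ | $\Theta((e^{-\epsilon}\ln d)^{2/3})$ | $4\sigma^2\ln d$ |
| $\ln^3d\lesssim e^\epsilon\le d^3$ | $\Theta((e^{-\epsilon}\ln d)^{2/3})$ | $\Theta(e^{-2\epsilon/3})$ |

We make three contributions.

- For fixed $\epsilon$, we replace CRIAD's variance term, which is $\Omega(nd\tau)$, by $4\sigma^2n\tau^2\ln d$, and we remove the need to know the data distribution.
- We prove matching lower bounds for arbitrary estimators and interaction. They also show that no protocol attains CRIAD's optimized bound on all datasets.
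- We separate one round from two. For $e^\epsilon\gg\ln^3d$, two rounds match the variance of the best unbiased mechanism that is told the range, whereas one round cannot.

Section 2 sets up the problem, and Section 3 gives a simple baseline. Section 4 develops the optimal protocols, and Section 5 proves their optimality. Sections 6 and 7 discuss related work and conclude.

## 2. Preliminaries and Problem Definition

### 2.1 Local Differential Privacy

A protocol runs for finitely many rounds. In each round the collector assigns randomizers to users, based on public coins and earlier messages. Users may speak repeatedly and keep private state. The transcript consists of the messages and the public coins, which include the collector's coins.

**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if changing one user's item set changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

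Budgets spent in successive rounds add up. Throughout, $d\ge2$ and
$$
K=e^\epsilon,\quad c=\frac{K+1}{K-1},\quad x=\sigma^2\ln d,\quad J=\lceil\log_2d\rceil\le3\ln d,\quad \psi(y)=y+\min\{y^{2/3},dy\}.
$$
We have $c^2=1+4\sigma^2$ and $1/(K-1)\le\sigma^2\le\epsilon^{-2}$. If $K\ge2$, then also $\sigma^2\le4/K$.

Randomized response (RR) [2] keeps a sign with probability $K/(K+1)$ and flips it otherwise. If $y$ is the RR of $2b-1$ for a bit $b$, the *debiased bit* $(1+cy)/2$ has mean $b$, variance $\sigma^2$ and absolute value at most $c$.

### 2.2 Problem Definition

Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\|Y\|=\|Y\|_2$. The *error* of a protocol on a dataset is $\|\hat Q-Q\|$. Fix $\eta\in(0,1/8]$. Constants in $O(\cdot)$ are absolute, while $O_\eta(\cdot)$ and $C_\eta$ may depend on $\eta$.

**Definition 2 (Price).** A protocol has price $V$ if (1) holds on every dataset. We write $V_1,V_2,V_\infty$ for the infimum price of $\epsilon$-LDP protocols with one round, two rounds and any number of rounds.

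Let $N(\tau)=\#\{i:t_i>\tau\}$ and $B(\tau)=\sum_i(t_i-\tau)_+=\int_\tau^\infty N(y)\,dy$. Since $N$ is nonincreasing,
$$
T_\kappa:=\min_{\tau\ge1}\{\kappa\tau+B(\tau)\}=\kappa+\int_1^\infty\min\{N(y),\kappa\}\,dy. \tag{2}
$$
The right side of (1) is $(1+\eta)T_{\sqrt{nV}}$. For $\theta>0$ and $a\ge1$, (2) gives
$$
T_\kappa\ge\kappa,\qquad T_\kappa\ge\theta\min\{N(\theta),\kappa\},\qquad T_{a\kappa}\le aT_\kappa. \tag{3}
$$

### 2.3 Solutions from Existing Work

**Solution 1: CRIAD.** With $m$ dummies, $s$ samples and $g$ groups, the main theorem of [1, Section 4.4] minimizes
$$
\frac{n(d+gm)^2}{4s}+B(d-gm)^2\quad\text{subject to}\quad\binom{d/g}{s}\le e^\epsilon\binom ms,\quad s\le m\le d/g. \tag{4}
$$

**Solution 2: Clipping at a known level.** Users clip their counts and apply an unbiased numerical mechanism [3]–[7]. Let $v$ be the infimum of all $v'$ with the following property: for every integer $\theta\in[1,d]$, some unbiased $\epsilon$-LDP randomizer on $\{0,\dots,\theta\}$ has variance at most $v'\theta^2$ at every input. By scaling, $v$ is at most the worst-case variance of any unbiased mechanism on $[0,1]$.

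### 2.4 Pitfalls of Existing Solutions

Put $\tau=d-gm$ in (4). The ratio of the binomial coefficients is at least $(d/(gm))^s\ge e^{s\tau/d}$, so $s\tau\le\epsilon d$. Also $s\le d$. The variance term is therefore at least $\frac14nd\max\{1,\tau/\epsilon\}$.

Solution 2 lowers this term to $nv\tau^2$, but both solutions need a good $\tau$. Ye et al. suggest a pilot estimate of the distribution, whose error is not part of (4). Corollary 9 shows that this error cannot be neglected.

## 3. Min-Hashed Index for Subset Counting

This section presents a baseline, Counting via Min-hashed Index (CMI), in which one bit serves every clipping level. It combines one-bit min-hashing [12], [13] with the penalized maximum of R2T [14].

### 3.1 The CMI Protocol

For each user $i$, public coins give every index in $\{1,\dots,2^J\}$ an independent uniform priority in $[0,1]$ and an independent uniform sign. Let $\xi_i(t)$ be the sign of the index of least priority among $1,\dots,t$, and let $\xi_i(0)$ be a further independent sign. The user sends $y_i$, the RR of $\xi_i(t_i)$. The collector computes
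$$
\hat F_j=c\,2^j\sum_iy_i\,\xi_i(2^j),\qquad \hat Q=\max_{0\le j\le J}\big\{\hat F_j-2c\,2^j\sqrt{nj}\big\}.
$$

### 3.2 Privacy and Utility Analysis

**Theorem 1.** *CMI is $\epsilon$-LDP. For all $n,\epsilon,d$ and every $\tau\in\{1,2,4,\dots,2^J\}$, its error is at most*
$$2B(\tau)+c\sqrt n\,\tau\big(2\sqrt{\log_2\tau}+4\big).$$

*Proof.* Privacy follows from RR. For $1\le t\le t'$, the least-priority indexes of the two prefixes coincide with probability $t/t'$, so $\mathbb E\,\xi_i(t)\xi_i(t')=t/t'$. Hence $F_j:=\mathbb E\hat F_j=\sum_{i:t_i>0}\min\{t_i,4^j/t_i\}$. Since $t-\tau^2/t\le2(t-\tau)$, we get $0\le Q-F_j\le2B(2^j)$.

For each $j$, it follows that
$$\|(Q-\hat Q)_+\|\le2B(2^j)+2c\,2^j\sqrt{nj}+c\,2^j\sqrt n.$$
In the other direction, $F_l\le Q$ and Hoeffding's inequality give
$$
\mathbb E(\hat Q-Q)_+^2\le\sum_{l\ge0}nc^24^l\int_0^\infty2y\,e^{-(y+2\sqrt l)^2/2}\,dy\le2nc^2\sum_{l\ge0}(4/e^2)^l\le9nc^2.
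$$
The triangle inequality completes the proof. ∎

This bound does not involve $d$. However, its constant is not sharp, and its noise term does not vanish as $\epsilon$ grows. We address both issues next.

## 4. CALC: Counting with an Adaptive Level of Clipping

We first give a rule for selecting the level, and then three protocols for different privacy budgets.

### 4.1 Selecting the Level

Overshooting the right level by a factor $2^\ell$ multiplies the variance by $4^\ell$. It therefore suffices that this happens with probability slightly below $4^{-\ell}$. We achieve this by pooling weak evidence from the $\ell$ intermediate levels, as in cumulative-sum estimation of a change point [15].

Write $N_l=N(2^l)$ and $N_I=\sum_{l\in I}N_l$, and likewise for estimates. Set $r=\lceil\eta^{-4}\rceil$, $q=4+2/\eta$ and $\zeta=\eta^34^{-r}$.

**Lemma 2.** *Let the $t_i$ be reals in $[0,2^J]$. Let $w>0$, $\kappa=\sqrt{2w\ln4}$ and $u_0=\kappa/w$. Suppose that possibly dependent estimates $\hat N_0,\dots,\hat N_{J-1}$ and $\hat F_0,\dots,\hat F_J$ satisfy the following.*

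*(A) For every interval $I\subseteq\{0,\dots,J-1\}$ and $|u|\le u_0$,*
$$\ln\mathbb E\,e^{u\hat N_I}\le(u+\eta|u|)N_I+\tfrac{1+\eta}2u^2w|I|.$$

*(B) There are numbers $F_j$ with $\sum_{i:t_i\le2^j}t_i\le F_j\le Q$ and $\|\hat F_j-F_j\|_q\le\zeta\kappa2^j$.*

*Let $\hat\jmath$ maximize $\sum_{l<j}(\hat N_l-(1+3\eta)\kappa)$ over $0\le j\le J$, and let $k=\min\{\hat\jmath+2r,J\}$. Then*
$$\|\hat F_k-Q\|\le(1+14\eta)T_\kappa-\kappa.$$

*Proof.* We bound the noise and the bias separately. Note that $u_0\kappa=u_0^2w=2\ln4$.

*Noise.* Let $j_1\le J$ be the least index with $N_{j_1}\le\eta\kappa$. By (3), $\eta\kappa2^{j_1}\le2T_\kappa$. If $\hat\jmath=j>j_1$, then $\hat N_I\ge(1+3\eta)\kappa|I|$ for $I=\{j_1,\dots,j-1\}$. Chernoff's bound with $u=u_0$ gives
$$
\Pr[\hat\jmath=j]\le4^{|I|[-2(1+3\eta)+2\eta(1+\eta)+1+\eta]}\le4^{-(1+2\eta)(j-j_1)}.
$$
Since $1-2/q=(1+\eta)/(1+2\eta)$, Hölder's inequality and (B) yield
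$$
\|\hat F_k-F_k\|^2\le\sum_j\zeta^2\kappa^24^{j+2r}\Pr[\hat\jmath=j]^{1-2/q}\le\zeta^2\kappa^24^{j_1+2r}\Big(\frac43+\frac1{4^\eta-1}\Big).
$$
The last factor is at most $1/\eta$. Thus $\|\hat F_k-F_k\|\le2\eta^{3/2}T_\kappa\le\eta T_\kappa$.

*Bias.* Call $l$ *heavy* if $N_l>(1+8\eta)\kappa$. Such an $l$ is below $J$. If $l$ is heavy and $\hat\jmath=j\le l$, comparing $j$ with $l+1$ gives $\hat N_I\le(1+3\eta)\kappa|I|$ for $I=\{j,\dots,l\}$. We have $N_I\ge|I|N_l$ and $(1-2\eta)N_l\ge(1+4\eta)\kappa$. Chernoff's bound with $u=-\eta u_0$ therefore gives
$$
\Pr[\hat\jmath=j]\le\exp\big(\eta u_0|I|\,[(1+4\eta)\kappa-(1-\eta)N_l]\big)\le e^{-\eta^2|I|N_l/\kappa}.
$$
Summing over $j\le l-r$, we obtain $\Pr[\hat\jmath\le l-r]\le\eta^{-2}e^{-\eta^2rN_l/\kappa}$. Since $ye^{-y}\le1/e$,
$$
N_l\Pr[\hat\jmath\le l-r]^{1/2}\le\kappa/(\eta^3r)\le\eta\kappa. \tag{5}
$$
If $l$ is not heavy, then $N\le(1+8\eta)\min\{N,\kappa\}$ on $[2^l,2^{l+1}]$. So by (2),
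$$
B(2^{\hat\jmath+r})\le(1+8\eta)(T_\kappa-\kappa)+\sum_{l\text{ heavy}}2^lN_l\,\mathbf 1[\hat\jmath\le l-r].
$$
By (5) and (3), the last sum has norm at most $\eta\kappa\sum_{l\text{ heavy}}2^l\le2\eta T_\kappa$.

If $k=J$, then $F_k=Q$. Otherwise,
$$0\le Q-F_k\le\sum_{i:t_i>2^k}t_i\le\frac{B(2^{\hat\jmath+r})}{1-2^{-r}}\le(1+\eta)B(2^{\hat\jmath+r}).$$
The total error is at most $(1+\eta)[(1+8\eta)(T_\kappa-\kappa)+2\eta T_\kappa]+\eta T_\kappa$, which implies the claim. ∎

### 4.2 Small Budgets: Random Thresholds

Each user runs CMI with probability $\eta$. Otherwise she draws $l$ uniformly from $\{0,\dots,J-1\}$ and reports the bit $\mathbf 1[t_i>2^l]$ by RR. These choices are public, and independent of the data and of other users.

Put $H=J/(1-\eta)$. Let $\hat N_l$ be $H$ times the sum of the debiased bits for threshold $l$. Let $\hat F_j$ be $1/\eta$ times the CMI statistic of the CMI users. The collector applies Lemma 2 with $w=n(H\sigma^2+Ac^2)$, where $A=A(\eta)$ is a large constant.

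**Theorem 3.** *This one-round protocol is $\epsilon$-LDP. If $n\ge C_\eta K\ln d$, its error is at most $(1+14\eta)T_\kappa$, where*
$$\kappa^2\le n\big(4x/(1-\eta)+O_\eta(1+\sigma^2)\big).$$

*Proof.* Each user applies RR once, which gives privacy. User $i$ contributes to $\hat N_I$ a variable $Y_i$ with
$$
|Y_i|\le Hc,\qquad\mathbb EY_i=\sum_{l\in I}\mathbf 1[t_i>2^l],\qquad\mathbb EY_i^2=H(\sigma^2|I|+\mathbb EY_i).
$$
Also $(u_0Hc)^2\le3Hc^2/(n\sigma^2)\le12HK/n\le\eta^2$. For $|y|\le\eta$ we have
$$e^y\le1+y+\tfrac{1+\eta}2y^2. \tag{6}$$
Hence, for $|u|\le u_0$,
$$\ln\mathbb E\,e^{u\hat N_I}\le uN_I+\tfrac{1+\eta}2u^2H(n\sigma^2|I|+N_I).$$
This implies (A), because $|u|H\le\eta$.

Next, $\hat F_j$ has the mean $F_j$ computed in Theorem 1, and it is a sum of $n$ independent terms bounded by $c2^j/\eta$. Hoeffding's inequality gives $\|\hat F_j-F_j\|_q=O_\eta(c\sqrt n\,2^j)$. Since $\kappa\ge c\sqrt{An}$, (B) holds for large $A$. Finally, $\kappa^2=4w\ln2$ and $J\ln2\le\ln d+\ln2$. ∎

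### 4.3 Large Budgets: Floating-Point Reports

When $x$ is small, users should send more than one bit. We protect such reports with dummies, following the privacy-blanket decomposition [16]. For a measure $\nu$, write $|\nu|$ for its mass and $\nu(\phi)=\int\phi\,d\nu$.

**Lemma 4 (Dummy mixing).** *Let $a_t$ be the law of an ideal report for count $t$. Suppose $a_t\le\mu$ for all $t$, where $\mu$ is a finite measure, and put $\nu=\mu/(K-1)$. Each user sends her ideal report with probability $1/(1+|\nu|)$, and otherwise a dummy drawn from $\nu/|\nu|$. This is $\epsilon$-LDP, and*
$$\hat\phi=\sum_i\big[(1+|\nu|)\phi(y_i)-\nu(\phi)\big]$$
*is unbiased for $\sum_ia_{t_i}(\phi)$. For any real $b$, the $i$-th term has variance at most $(1+|\nu|)\,(a_{t_i}+\nu)\big((\phi-b)^2\big)$.*

*Proof.* The report $y_i$ has law $(a_{t_i}+\nu)/(1+|\nu|)$, and $\nu\le a_t+\nu\le K\nu$. This gives privacy and the mean. For the variance, use $\operatorname{Var}Y\le\mathbb E(Y-b)^2$. ∎

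The lemma recovers the familiar bound
$$v=O(\psi(\sigma^2)). \tag{7}$$
To see this, round without bias to an adjacent multiple of $\theta/M$, where $M=\min\{\lceil\sigma^{-2/3}\rceil,\theta\}$. Take $\mu$ to be counting measure, $\phi$ the identity and $b=t$. If $\sigma\le1$, then $|\nu|\le4\min\{\sigma^{4/3},d\sigma^2\}$. The rounding variance is zero if $M=\theta$, and otherwise it is at most $\sigma^{4/3}\theta^2\le d\sigma^2\theta^2$. If $\sigma>1$, then $M=1$, $|\nu|\le2\sigma$, and the variance is at most $(1+2\sigma)^2\theta^2$.

Now assume $x\le1$ and put $U=\min\{x^{2/3},dx\}\ge x$. Let $M$ be the least power of two that is at least $\min\{x^{-1/3},d\}$. As in [9], divide the counts into dyadic blocks: block $0$ is $\{0,1\}$, and block $j$ is $(2^{j-1},2^j]$ for $1\le j\le J$.

A user in block $j$ rounds her count without bias to an adjacent multiple $\tilde t$ of $2^j/M$. Her ideal report is $(j,\tilde t)$. She applies Lemma 4 with counting measure on the $(J+1)(M+1)$ symbols. Let $\hat S_j$ be the estimator for $\phi_j(j',\tilde t)=\tilde t\,\mathbf 1[j'=j]$. The collector applies soft thresholding [17]:
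$$\hat Q=\sum_{j=0}^J(\hat S_j-\kappa2^j)_+,\qquad\kappa=72\sqrt{nU}.$$

**Theorem 5.** *This one-round protocol is $\epsilon$-LDP. If $x^{2/3}\le\eta^2/24$ and $n\ge9K\ln d$, then for every $\tau\ge1$ its error is at most $O(\tau\sqrt{nU}/\eta)+(1+O(\eta))B(\tau)$.*

*Proof.* Privacy is Lemma 4. We have $Mx\le2U$, so $|\nu|\le4JM\sigma^2\le24U\le1$. The rounding variance in block $j$ is at most $4^jU$. Indeed, it vanishes if $M=2^J$, and otherwise $x^{-1/3}\le M<d$, so that $M^{-2}\le x^{2/3}=U$.

Let block $j$ contain $n_j$ users with total count $S_j$. Write $\hat S_j=S_j+W_j+Z_j$, where $W_j$ and $Z_j$ are the centered contributions of ideal reports and of dummies. Each user in block $j$ contributes variance $(1+|\nu|)\mathbb E\tilde t^2-t_i^2\le25U4^j$ to $W_j$. Hence
$$\|W_j\|\le5\cdot2^j\sqrt{Un_j}.$$
This is at most $5\cdot2^j\sqrt{nU}$, and for $j\ge1$ it is also at most $10\sqrt U\,S_j$.

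The variable $Z_j/2^j$ is a sum of independent centered terms bounded by $2$, with total variance at most $4nM\sigma^2\le24nU/J$. Also $\sqrt{nU}\ge\sqrt{nx}\ge J$. For $y\ge72$, Bernstein's inequality gives
$$
\Pr\big[|Z_j|>y2^j\sqrt{nU}\big]\le2\exp\Big(-\frac{y^2J}{48+4y/3}\Big)\le2e^{-yJ/2}.
$$
Integrating, $Z_j'=(|Z_j|-\kappa2^j)_+$ satisfies $\|Z_j'\|\le4e^{-18J}2^j\sqrt{nU}$. Thus $\sum_j\|Z_j'\|\le\sqrt{nU}$.

Considering overestimation and underestimation separately gives
$$\big|(\hat S_j-\kappa2^j)_+-S_j\big|\le\min\{S_j,2\kappa2^j\}+|W_j|+Z_j'.$$
Over blocks with $2^{j-1}<\tau/\eta$, the first two terms have total norm $O(\tau\sqrt{nU}/\eta)$. In the other blocks, every count satisfies $t_i\le(t_i-\tau)/(1-\eta)$. There the first two terms have total norm at most $(1+10\sqrt U)B(\tau)/(1-\eta)$. ∎

### 4.4 Large Budgets: A Second Round

With two rounds, the collector can first locate the bulk of the counts. Users in the bulk then run the best known-range mechanism, and the few others send coarse reports.

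Fix $X\ge1$ and assume $x\le X$ and $d\ge C(\eta,X)$. Then $\sigma^2\le X/\ln d$ is as small as we wish, so $K$ is large. By (7), we may assume $v':=v+\sigma^2\le\eta$.

**Round 1 (budget $\eta$).** Let $\theta_l=(1+\eta)^l$ for $0\le l\le L=\lceil\log_{1+\eta}d\rceil$. Each user reports $\mathbf 1[t_i>\theta_l]$ by RR, for her own public uniform $l<L$. The collector estimates $N(\theta_l)$ by $L$ times the sum of the corresponding debiased bits, and $N(\theta_L)$ by $0$. It finds the first $l$ whose estimate is at most $n/(2K)$ and announces $\theta=\min\{\lfloor\theta_l\rfloor,d\}$.

**Round 2 (budget $\epsilon-\eta$).** Let $A_0,\dots,A_\theta$ be the output laws of an unbiased $\epsilon$-LDP randomizer with variance at most $v'\theta^2$. Let $\beta$ be the measure whose density is the minimum of theirs, so that $\beta\le A_t\le K\beta$. Integrating $y^2+(y-\theta)^2\ge\theta^2/2$ against $\beta$ shows $|\beta|\le4v'\le1/2$.

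Put $\gamma=\eta/X$ and $H=J/(1-\gamma)$. The ideal reports are as follows.

- If $t\le\theta$, send a real number with law $a_t=(A_t-\beta)/(1-|\beta|)$.
- If $t>\theta$, then with probability $\gamma$ round $t/\theta$ without bias to an adjacent power $2^j$ and send a symbol $\langle j\rangle$. Otherwise draw $l$ uniformly from $\{0,\dots,J-1\}$, and send a symbol $*_l$ if $t/\theta>2^l$ and a symbol $\perp$ if not.

Apply Lemma 4 with $K'=Ke^{-\eta}$ in place of $K$. Take $\mu=(K-1)\beta/(1-|\beta|)$ on the reals. On the symbols, take $\mu(\langle j\rangle)=\gamma$ for $0\le j\le J$, $\mu(*_l)=1/H$ and $\mu(\perp)=1$.

The collector estimates $\sum_{i:t_i\le\theta}t_i$ by $\hat\phi$, where $\phi(y)=(1-|\beta|)y+\int y'\,d\beta(y')$ on the reals and $\phi=0$ on the symbols.

It then applies Lemma 2 to the tail counts $t_i'=(t_i/\theta)\mathbf 1[t_i>\theta]$. Here $\hat N_l$ and $\hat F_j$ are the estimators for the functions $H\mathbf 1_{*_l}$ and $\gamma^{-1}\sum_{l\le j}2^l\mathbf 1_{\langle l\rangle}$, and
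$$\kappa^2=(1+C_0\eta)\,n\max\{4x,v\}$$
for a large absolute constant $C_0$. The output is $\hat\phi+\theta\hat F_k$, projected onto $[0,nd]$.

**Theorem 6.** *Let $x\le X$, $d\ge C$ and $n\ge CK^3\ln d$, with $C=C(\eta,X)$ large enough. This two-round protocol is $\epsilon$-LDP, and its error is at most $(1+O(\eta))T_\kappa$.*

*Proof.* Privacy follows from Lemma 4 and composition.

*Round 1.* Each estimate is a sum of $n$ independent terms whose sizes and variances are $O_\eta(\ln d)$. Put $\Lambda=n/(K^2\ln d)\ge CK$. By Bernstein's inequality, all estimates are within $n/(4K)$ of their means, except with probability $2Le^{-\Omega_\eta(\Lambda)}$. We have $\ln d\le XK\le X\Lambda/C$ and $n\le\Lambda^4$, so this probability is at most $(nd)^{-2}$ for large $C$. Failure thus adds at most $1\le\eta\kappa$ to the error.

Condition on a successful first round. Then $N(\theta)\le n/K$. Moreover, either $\theta=1$ or $N(\theta/(1+\eta))\ge n/(4K)\ge\kappa$. Writing $T_\kappa'$ for the quantity (2) of the tail counts, in both cases we get
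$$
\theta T_\kappa'=\kappa\theta+\int_\theta^\infty\min\{N(y),\kappa\}\,dy\le(1+\eta)T_\kappa. \tag{8}
$$

*Bulk.* Let $\rho=(K-1)/(K'-1)=1+O(\eta)$. The mass of $\nu$ is $O(v')$ on the reals. On the symbols it is $O(\gamma x+\sigma^2)=O(\eta\min\{x,1\})$. In particular $|\nu|=O(\eta)$.

For $t\le\theta$, we have $(1-|\beta|)(a_t+\nu)\le\rho A_t$ on the reals. Also $|\phi(t)|=|t+\int(y-t)\,d\beta(y)|\le2\theta$. Lemma 4 with $b=\phi(t)$ bounds this user's variance by $(1+|\nu|)(\rho v'+O(\eta x))\theta^2$.

For $t>\theta$, taking $b=0$ gives variance $O(\theta^2)$, and there are at most $n/K\le\eta nx$ such users. Since $v'\le v+\eta x$, the bulk estimate has error at most $\kappa\theta$ when $C_0$ is large.

*Tail.* Put $H'=(1+|\nu|)H$ and $b_i=\sum_{l\in I}\mathbf 1[t_i'>2^l]$. User $i$ contributes $H'Y_i-|I|/(K'-1)$ to $\hat N_I$, where $Y_i$ is Bernoulli with mean $(b_i+|I|/(K'-1))/H'$. Since $\kappa\ge2\sqrt C\ln d$, we have $u_0H'\le\eta$. So (6) gives
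$$
\ln\mathbb E\,e^{u\hat N_I}\le u\sum_ib_i+\tfrac{1+\eta}2u^2H'\Big(\sum_ib_i+\frac{n|I|}{K'-1}\Big).
$$
This implies (A), because $(2\ln4)\,nH'/(K'-1)\le(1+O(\eta))4nx\le\kappa^2$.

The mean $F_j$ of $\hat F_j$ lies between $\sum_{i:t_i'\le2^j}t_i'$ and $\sum_it_i'$. The independent terms of $\hat F_j$ are $O(2^j/\gamma)$. By Lemma 4 and $N(\theta)\le n/K$, their total variance is $O(4^jn/(\gamma K))$. As $n\ge K$, Bernstein's inequality gives
$$\|\hat F_j-F_j\|_q=O_{\eta,X}\big(2^j\sqrt{n/K}\big).$$
Since $\kappa^2\ge4n\ln d/K$, (B) holds for large $d$.

By Lemma 2, the tail error is at most $(1+14\eta)\theta T_\kappa'-\kappa\theta$. The term $-\kappa\theta$ cancels the bulk error, and (8) finishes the proof. ∎

## 5. Optimality of CALC

In this section, a user with count $t$ holds the first $t$ items of the category. Let $P_0$ be the transcript law on the *empty dataset*, where all counts are zero.

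Each user acts only on her own data, her own coins and the transcript so far. The law of the transcript $z$ therefore has the standard product form
$$
\frac{dP_{t_1,\dots,t_n}}{dP_0}(z)=\prod_ir_i(z,t_i),\qquad r_i(z,0)=1,\qquad r_i(z,t)\le Kr_i(z,t'). \tag{9}
$$
The inequality is Definition 1.

Call a protocol *$\lambda$-accurate* if its error is at most $\lambda$ on the empty dataset and at most $\lambda d$ on every dataset. Taking $\tau=1$ and $\tau=d$ in (1) shows that price $V$ implies $(1+\eta)\sqrt{nV}$-accuracy.

### 5.1 The Cost of Detecting Large Counts

We follow the constrained-risk method of Brown and Low [18]. Let $P_\delta$ be the transcript law when each count independently equals $D$ with probability $\delta<1$, and is zero otherwise. Write $\mathcal L=dP_\delta/dP_0$. The next lemma reflects the optimality of RR for binary inputs [19].

**Lemma 7.** *For any $\epsilon$-LDP protocol and $1<\alpha\le2$,*
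$$\ln\mathbb E_0\mathcal L^\alpha\le\frac{\alpha(\alpha-1)\,n\delta^2}{2(1-\delta)^{2-\alpha}\sigma^2}.$$

*Proof.* Put $r_i=r_i(z,D)\in[1/K,K]$ and $f(y)=(1-\delta+\delta y)^\alpha$, so that $\mathcal L^\alpha=\prod_if(r_i)$. Let $\ell\ge f$ be the chord of $f$ on $[1/K,K]$. By (9), $\mathbb E_0\prod_{i\in S}r_i=1$ for every set $S$. Expanding the product gives
$$\mathbb E_0\mathcal L^\alpha\le\mathbb E_0\prod_i\ell(r_i)=\ell(1)^n.$$
Now $\ell(1)=\mathbb Ef(Y)$, where $Y\in\{1/K,K\}$ has mean $1$ and hence variance $\sigma^{-2}$. Apply Taylor's theorem at $1$, using $f''\le\alpha(\alpha-1)\delta^2(1-\delta)^{\alpha-2}$. ∎

**Theorem 8.** *Consider any $\epsilon$-LDP protocol.*

*(i) Suppose its error is at most $a$ on the empty dataset and at most $\lambda D$ on all datasets with counts in $\{0,D\}$. Then $\lambda\ge n/2$ or $\lambda^2\ge\frac12n\sigma^2\ln(\lambda D/a)$.*

*(ii) If it is $\lambda$-accurate, $d\ge C_\eta$ and $n\ge C_\eta(K+x)$, then $\lambda\ge(2-\eta)\sqrt{nx}$.*

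*Proof.* (i) If $\lambda<n/2$, take $\delta=2\lambda/n$. The expected total is $2\lambda D$, so Cauchy–Schwarz and Lemma 7 give
$$\lambda D\le\mathbb E_\delta\hat Q\le a(\mathbb E_0\mathcal L^2)^{1/2}\le a\,e^{2\lambda^2/(n\sigma^2)}.$$

(ii) Increasing $\lambda$ if necessary, we may assume $\sqrt{nx}\le\lambda\le2\sqrt{nx}$. Take $D=d$ and $\delta=(1+3\eta)\lambda/n$. The condition on $n$ ensures $\delta\le\eta$ and $\sqrt{n\delta}\le\eta\lambda$. Hence $\|\hat Q-n\delta d\|\le(1+\eta)\lambda d$ under $P_\delta$.

For the event $E=\{\hat Q>\eta\lambda d\}$, Markov's inequality gives
$$
P_\delta(E)\ge1-\Big(\frac{1+\eta}{1+2\eta}\Big)^2\ge\eta,\qquad P_0(E)\le(\eta d)^{-2}.
$$
By Hölder's inequality, $P_\delta(E)^{1+\eta}\le P_0(E)^\eta\,\mathbb E_0\mathcal L^{1+\eta}$. Lemma 7 then yields
$$2\ln d-O_\eta(1)\le(1+O(\eta))\frac{\lambda^2}{2n\sigma^2}.$$
For large $d$, this gives $\lambda\ge(2-O(\eta))\sqrt{nx}$. Running the argument with a small multiple of $\eta$ proves the claim. ∎

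**Corollary 9.** *Fix $\epsilon$ and let $d$ be large. If the mean squared error of an $\epsilon$-LDP protocol is at most $R$ times the minimum in (4) on every dataset, then $R=\Omega_\epsilon(\min\{n,\ln d\})$.*

*Proof.* On the empty dataset, $g=1$ and $m=s=d$ give the value $nd$. The choice $g=1$, $s=2$, $m=\lceil e^{-\epsilon/2}d\rceil+1$ is also feasible. It gives at most $nd^2$ whenever all counts are at most $D=d-m=\Omega_\epsilon(d)$. Apply Theorem 8(i) with $a=\sqrt{Rnd}$ and $\lambda D=d\sqrt{Rn}$. ∎

For fixed $\epsilon$, our bounds can exceed (4) by a factor of order $\ln d$ when the best level is comparable to $d$. By the corollary, every protocol incurs such a factor on some dataset.

### 5.2 The Conflict Between Detection and Precision

A precise report is likely under only a few counts, while a good detector is likely under many. In one round, the same report must play both roles. Part (i) below has the familiar order for a known range, and part (ii) gives the separation.

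**Theorem 10.** *Let an $\epsilon$-LDP protocol be $\sqrt{nW}$-accurate.*

*(i) For any number of rounds, $W\ge\frac1{24}\min\{K^{-2/3},d/K\}$.*

*(ii) For one round, $W\ge\frac1{64}\min\{1,y^{2/3},dy\}$, where $y=(\ln d)/K$.*

*Proof.* Let the counts be independent and uniform on $\{0,\dots,d\}$, and write $\mathbb E_{\rm u}$ for expectation under this prior. By (9), they remain independent given $z$, and $t_i$ has posterior proportional to $r_i(z,\cdot)$. Hence
$$
\mathbb E_{\rm u}(\hat Q-Q)^2\ge\sum_i\mathbb E_{\rm u}\operatorname{Var}(t_i\mid z). \tag{10}
$$
Define the *width* $h_i=\sum_tr_i(z,t)/\max_tr_i(z,t)$. All posterior probabilities lie in $[1/(Kh_i),1/h_i]$. It follows that
$$
\operatorname{Var}(t_i\mid z)\ge\frac{h_i^2-1}{12},\qquad\operatorname{Var}(t_i\mid z)\ge\frac{d^3}{12Kh_i}. \tag{11}
$$
For the first bound, add independent uniform noise on $[-\frac12,\frac12]$. The result has density at most $1/h_i$, and so has variance at least $h_i^2/12$. For the second, use $\sum_{t=0}^d(t-b)^2\ge d^3/12$ for all real $b$.

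(i) If $h_i\le2$, the variance is at least $d^3/(24K)$. Otherwise, a weighted geometric mean of the bounds in (11) shows that it is at least
$$\Big(\frac{h_i^2}{16}\Big)^{1/3}\Big(\frac{d^3}{12Kh_i}\Big)^{2/3}\ge\frac{d^2K^{-2/3}}{16}.$$
The left side of (10) is at most $nWd^2$, which proves (i).

(ii) Put $\lambda=\sqrt{nW}$ and $\delta=8\lambda/n$. If $\delta>1$, then $W>1/64$, so assume $\delta\le1$.

Consider three priors: the empty dataset, the uniform prior, and a sparse prior. Under the sparse prior, each count is independently uniform with probability $\delta$ and zero otherwise. By averaging, we can fix the public coins so that the three root mean squared errors are at most $2\lambda$, $2\lambda d$ and $2\lambda d$. The messages are then independent, and $r_i$ depends only on message $i$.

Let $\bar r_i=\sum_tr_i(z,t)/(d+1)$. Since $\max_tr_i(z,t)\le K$, we have $\bar r_i\le Kh_i/d$. Put $\bar h=\frac1n\sum_i\mathbb E_{\rm u}h_i$. The likelihood ratio of the sparse prior is $\mathcal L=\prod_i(1-\delta+\delta\bar r_i)$. Independence gives
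$$
\ln\mathbb E_0\mathcal L^2\le\delta^2\sum_i\mathbb E_0\bar r_i^2=\delta^2\sum_i\mathbb E_{\rm u}\bar r_i\le64WK\bar h/d.
$$
Under the sparse prior, $\mathbb EQ=4\lambda d$, so $2\lambda d\le\mathbb E\hat Q\le2\lambda(\mathbb E_0\mathcal L^2)^{1/2}$. Detection therefore requires
$$\bar h\ge\frac{dy}{32W}.$$
If $\bar h\le2$, then $W\ge dy/64$. Otherwise, (10), (11) and Jensen's inequality give $4Wd^2\ge(\bar h^2-1)/12\ge\bar h^2/16$. Combining the two bounds on $\bar h$ gives $W^3\ge2^{-16}y^2$, and so $W\ge y^{2/3}/64$. ∎

### 5.3 Putting Things Together

**Theorem 11 (Main theorem).** *For every $\eta\in(0,1/8]$ there is a constant $C$ such that the following hold for all $d\ge2$, $\epsilon>0$ and $n\ge C(e^{3\epsilon}+\epsilon^{-2})\ln d$.*

*(a) Up to factors depending only on $\eta$,*
$$V_1\asymp\psi(\sigma^2\ln d),\qquad V_2\asymp V_\infty\asymp\sigma^2\ln d+\psi(\sigma^2).$$

*(b) If $d\ge C$, then*
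$$4(1-3\eta)\sigma^2\ln d\le V_\infty\le V_2\le\max\{4\sigma^2\ln d,\;v\}.$$

*(c) If $d\ge C$ and $\sigma^2\ln d\ge C$, then $V_1\le4\sigma^2\ln d$.*

*Proof.* Run the protocols of Section 4 with a small multiple of $\eta$. By (3), all factors $1+O(\eta)$ are then absorbed in the factor $1+\eta$ of (1).

Theorem 3 gives $V_1\le4x$ when $d$ is large and $x\ge X$, for some $X=X(\eta)\ge1$. This proves (c). Theorem 6 covers $x\le X$, which completes the upper bound in (b). Theorem 8(ii) gives $(1+\eta)^2V_\infty\ge(2-\eta)^2x$, which implies the lower bound in (b).

For the upper bounds in (a), Theorem 5 gives $V_1=O_\eta(\psi(x))$ when $x$ is below a constant depending on $\eta$. Above that constant, Theorem 3 gives $V_1=O_\eta(x)$. The bound on $V_2$ follows from (b) and (7) if $d\ge C$. If $d<C$, it follows from $V_2\le V_1$ and $\psi(x)=O_\eta(\psi(\sigma^2))$.

For the lower bounds in (a), note that $n\ge2x$. Theorem 8(i) with $D=d$ and $a=\lambda$ then gives $V_\infty=\Omega(x)$. This suffices when $x\ge1$, since $\psi(x)$ and $\psi(\sigma^2)$ are then $O(x)$. When $x<1$, we have $K\ge2$ and $\sigma^2/4\le1/K\le\sigma^2$, and Theorem 10 supplies the remaining terms. ∎

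## 6. Related Work

**LDP Mechanisms for a Known Range.** Unbiased numerical mechanisms were developed by Duchi et al. [3], Wang et al. [4] and Zhao et al. [5], the last of which reach variance of order $e^{-2\epsilon/3}$. Baek et al. [6] compute mechanisms with certified optimality gaps. Park et al. [7] find the exact unbiased optimum for $\epsilon\le0.712$, using RR with a random threshold. These works take the range as given. Theorem 6 competes with the best such mechanism at every level simultaneously, subject only to the necessary floor $4\sigma^2\ln d$.

**Private Selection of a Clipping Level.** This is the closest earlier work. Huang et al. [8] optimize a trade-off of the form (2) through a private quantile, and extend their method to the local model. Dong et al. [9] select the level in one round in the shuffle model by thresholding dyadic blocks, an idea we use in Section 4.3. Sun et al. [10] obtain radius-dependent error under personalized LDP, and Baek et al. [11] tune the range adaptively.

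The guarantees in [8], [9] hold with a prescribed probability. At constant probability, [9] needs only a doubly logarithmic dependence on the domain. Mean squared error, the criterion of [1], also charges for rare overshoots. To our knowledge, the sharp constant, the rates for all budgets and the separation between one and two rounds are new.

**The Cost of Adaptation.** Logarithmic penalties for adaptation go back to Lepski [20] and Brown and Low [18]. Cai et al. [21] prove a private constrained risk inequality and apply it to density estimation. Theorem 8 belongs to this line of work.

## 7. Conclusion

We determined the optimal bias–variance guarantee for subset counting when the clipping level is unknown. The order is tight for every privacy budget and category size. For large $d$, the constant is also tight when $e^\epsilon\ll\ln d$ with one round, and when $e^\epsilon\ll\ln^3d$ with two.

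The results are theoretical. Our constant $C(\eta)$ is very large, so CMI, whose constants are small and explicit, is the protocol to try at moderate sizes. We leave open the optimal price for small populations and the sharp one-round constant at large budgets.
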